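# BRIO: Barrier-Regularized Interval Optimization and the Sample Complexity of a Cone of Prediction Bands

Claude

*Autonomous unpublished manuscript*

**Abstract.** Methods such as UTOPIA select a prediction band from a convex cone and then rescale it. Their guarantees depend on the dimension of the cone or on a norm bound. We show that, when width is measured up to a factor, the required sample size is controlled by the *barrier parameter* $\nu$ of the cone, the quantity that controls the iteration count of interior-point methods.

Let $k=\lfloor\alpha(n+1)\rfloor$. A convex program, with no calibration split, gives coverage at least $1-\alpha$ for exchangeable data. Its expected squared width is at most $(\sqrt k+\sqrt{2\nu})^2/(k-1)$ times that of the best band in the cone that covers the response almost surely. No boundedness, density or conditioning assumption is needed.

For sums of squares of $p$ features, $\nu=p$ although there are $p(p+1)/2$ parameters. Thus $O(p/(\alpha\varepsilon^2))$ observations give a factor $1+\varepsilon$. We prove a matching lower bound for all valid procedures when $\varepsilon$ is small and at least $\max(\alpha,p^{-1/2})$. We also treat imperfect comparison bands, estimated centers, kernels, and aggregation weights that vary with the covariate.

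## 1 Introduction

A useful prediction interval must cover the response with a prescribed probability and be narrow on average. Convex optimization offers a convenient way to pursue both aims. UTOPIA, due to Fan, Ge and Mukherjee (2023), finds the function $f$ of smallest empirical mean that dominates every squared residual, and then multiplies it by a constant to set the coverage. Their leading examples are nonnegative combinations of candidate bands and the sum-of-squares bands of Marteau-Ferey et al. (2020) and T. Liang (2022).

Both examples are built on cones, and the final adjustment is multiplicative. The existing analysis, however, truncates the cone and measures errors additively. This suggests a question:

> *How many observations are needed to match the best band in an entire cone, up to a factor $1+\varepsilon$ in width?*

Existing answers count parameters or impose a scale. For quadratic forms in $p$ features, the VC bound of Fan et al. certifies miscoverage $\alpha$ for the covering band when $n\gtrsim p^2/\alpha^2$. For a fixed objective, the scenario bound of Calafiore and Campi (2005) requires $n\gtrsim p^2/\alpha$. Margin bounds avoid the dimension but require bounded norms (Fan et al., 2023; Lauer, 2024). Allain et al. (2025, 2026) make the kernel programs scalable and obtain coverage by split calibration. Width guarantees for conformal selection (Yang and Kuchibhotla, 2021; R. Liang et al., 2024; Gao et al., 2025; Le Bars and Humbert, 2025) use the cardinality, VC dimension or a related complexity of the class.

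We show that $O(\nu/(\alpha\varepsilon^2))$ observations suffice for every cone with a $\nu$-logarithmically homogeneous self-concordant barrier. To our knowledge, this is the first guarantee for prediction bands in terms of $\nu$.

The closest precedents lie in other fields. Barriers are used as regularizers in online learning (Abernethy et al., 2008; Tsai et al., 2023). Approximation is known to reduce the complexity of quadratic forms in quantum state learning (Aaronson, 2007) and in sketching (Andoni et al., 2016). Saunderson (2025), extending Batson et al. (2012), bounds the size of conic sparsifiers through $\nu$. These works do not give valid predictions with a multiplicative width guarantee.

Our construction borrows four ideas:

- Including the test point in the fit comes from conformal prediction (Vovk et al., 2005; Gibbs et al., 2025).
- The stability of regularized programs is the theme of Bousquet and Elisseeff (2002).
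- Summing the largest scores is the conditional value-at-risk of Rockafellar and Uryasev (2000).
- The factor paid against a band that misses some observations matches the bicriteria bound of Xie and Ahmed (2020) for covering programs.

In summary, we give:

1. A convex procedure with finite-sample coverage and an explicit, scale-free width bound.
2. A uniform coverage bound over the cone, which applies to the original UTOPIA band after inflation.
3. Matching minimax lower bounds.
4. Guarantees for infinite-dimensional classes, including covariate-dependent weights, a direction raised by Fan et al.

Section 2 describes the method. Section 3 states its properties, and Section 4 specializes them. All proofs are in the Appendix. Throughout, $c$ and $C$ denote positive absolute constants.

## 2 BRIO Method

Fix a center $m$ and put $R=(Y-m(X))^2$. A function $f\ge0$ defines the interval $m(x)\pm\sqrt{f(x)}$, which covers $Y$ when $R\le f(X)$. As in UTOPIA, its cost is $\mathbb E f(X)$. Only $R\ge0$ is used below, so the choice $R=|Y-m(X)|$ gives the same results for unsquared widths.

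Let $\mathcal K$ be a closed, pointed convex cone with nonempty interior in a Euclidean space, and let $\mathcal K^*$ be its dual. Given $a:\mathcal X\to\mathcal K^*\setminus\{0\}$, define
$$
\mathcal F=\{f_\theta=\langle a(\cdot),\theta\rangle:\theta\in\mathcal K\}.
$$
Let $B$ be a barrier for $\mathcal K$ with parameter $\nu$, as defined in Section 3.1.

We observe $(X_j,R_j)_{j\le n}$ and a test covariate $X_N$, where $N=n+1$. Fix $\alpha\in(0,1)$ with $k=\lfloor\alpha N\rfloor\ge2$, and set
$$
\bar a=\frac1N\sum_{j=1}^N a(X_j)+a_0,\qquad \tau=\sqrt{\frac{\nu}{2k}}.
$$
The penalty $a_0\in\mathcal K^*$ is chosen so that $\bar a\in\operatorname{int}\mathcal K^*$. It can be arbitrarily small, and it is zero in both examples below.

For $z\in\operatorname{int}\mathcal K$, write $s_j(z)=\log\{R_j/f_z(X_j)\}$, with $\log0=-\infty$. Let $T_l$ denote the sum of the $l$ largest entries of a vector. If fewer than $k$ of $R_1,\dots,R_n$ are positive, return $\hat f(X_N)=0$. Otherwise, proceed as follows.

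**Step 1 [Shape].** Compute
$$
\hat z=\operatorname*{argmin}_{z\in\operatorname{int}\mathcal K,\ \langle\bar a,z\rangle=1}
\Big[B(z)+\tau\big\{T_{k-1}(s_1(z),\dots,s_n(z))-\log f_z(X_N)\big\}\Big].\tag{1}
$$

**Step 2 [Scale].** Let $\hat\lambda$ be the $k$th largest of $R_j/f_{\hat z}(X_j)$, $j\le n$. Return $\hat f(X_N)=\hat\lambda f_{\hat z}(X_N)$.

**Remark 1.** Each finite $s_j$ is convex, and $T_{k-1}$ is convex and nondecreasing. The feasible set in (1) is bounded, and the objective is strictly convex and diverges at its boundary. Hence the minimizer exists and is unique. One program is solved per test covariate. Its last term treats the unseen score as one of the $k$ largest.

**Remark 2.** The proof allows the cone and $\tau$ to depend on the unordered collection $X_1,\dots,X_N$. We use this to discard directions that have no effect at these covariates.

### 2.1 Example 1: Aggregation

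For candidates $f_1,\dots,f_K\ge0$ with no common zero, take
$$\mathcal K=\mathbb R_+^K,\qquad a(x)=(f_l(x))_{l\le K},\qquad B(\theta)=-\sum_l\log\theta_l.$$
After deleting candidates that vanish at all $N$ covariates, we may take $a_0=0$, and $\nu\le K$.

### 2.2 Example 2: Sums of squares

For features $\phi(x)\in\mathbb R^p\setminus\{0\}$, take
$$f_A(x)=\phi(x)^\top A\phi(x),\qquad A\succeq0,\qquad B(A)=-\log\det A.$$
After restricting to the span of the $\phi(X_j)$, we may take $a_0=0$, and $\nu\le p$.

## 3 Statistical Properties

### 3.1 Preliminaries

**Definition 1.** A barrier with parameter $\nu$ is a convex $C^3$ function $B$ on $\operatorname{int}\mathcal K$ that diverges at the boundary and satisfies
$$
B(t\theta)=B(\theta)-\nu\log t\quad(t>0),\qquad |D^3B(\theta)[v,v,v]|\le2\|v\|_\theta^3,
$$
where $\|v\|_\theta^2=D^2B(\theta)[v,v]$.

We use the following standard facts (Nesterov, 2018, Chapter 5) for $\theta,\theta'\in\operatorname{int}\mathcal K$.

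- **(B1)** $B$ is strictly convex, $\nu\ge1$, $-\nabla B(\theta)\in\mathcal K^*$, and $\langle\nabla B(\theta),\theta\rangle=-\nu$.
- **(B2)** If $\|v\|_\theta\le1$, then $\theta\pm v\in\mathcal K$. Consequently, $|\langle a(x),v\rangle|\le\|v\|_\theta f_\theta(x)$ for all $v$ and $x$.
- **(B3)** With $d=\|\theta'-\theta\|_\theta$,
$$
\langle\nabla B(\theta')-\nabla B(\theta),\theta'-\theta\rangle\ge\frac{d^2}{1+d},
$$
$$
B(\theta')\ge B(\theta)+\langle\nabla B(\theta),\theta'-\theta\rangle+d-\log(1+d).
$$

### 3.2 Coverage and width when the center is given

For $f\in\mathcal F$, let $k_f=\#\{j\le N:R_j>f(X_j)\}$.

**Theorem 1.** *Suppose $(X_j,R_j)_{j\le N}$ are exchangeable. Then*
$$
\mathbb P\{R_N\le\hat f(X_N)\}\ge1-\alpha.
$$
*Moreover, for every $f=f_\theta\in\mathcal F$,*
$$
\mathbb E\big[(k-1-k_f)_+\,\hat f(X_N)\big]\le(\sqrt k+\sqrt{2\nu})^2\,\big\{\mathbb Ef(X)+\langle a_0,\theta\rangle\big\}.\tag{2}
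$$

The population value of the UTOPIA covering program is
$$
W(P)=\inf\{\mathbb Ef(X):f\in\mathcal F,\ R\le f(X)\text{ almost surely}\}.
$$
When $a_0=0$, Theorem 1 gives
$$
\mathbb E\hat f(X_N)\le\frac{k}{k-1}\left(1+\sqrt{\frac{2\nu}k}\right)^2W(P).\tag{3}
$$

**Remark 3 (Unbounded noise).** Inequality (2) remains informative when $W(P)=\infty$. Suppose the data are i.i.d. and $f$ has miscoverage at most $\beta$, where $\beta<\beta'<(k-1)/N$. By the Chernoff bound, the event $\mathcal E=\{k_f\le\beta'N\}$ has probability at least $1-\exp\{-N(\beta'-\beta)^2/(2\beta')\}$. For $a_0=0$,
$$
\mathbb E[\hat f(X_N)\mathbf 1_{\mathcal E}]\le\frac{(\sqrt k+\sqrt{2\nu})^2}{k-1-\beta'N}\,\mathbb Ef(X).
$$
For fixed $\alpha$ and $\beta'$, the factor tends to $\alpha/(\alpha-\beta')$ as $n/\nu\to\infty$. The procedure does not use $\beta$ or $\beta'$.

### 3.3 Coverage and width when the center is estimated

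Let $\mathcal M$ be a linear space of centers with basis $\psi=(\psi_1,\dots,\psi_L)$. Enlarge $\mathcal F$ by adding the functions $\psi^\top A\psi$, $A\succeq0$, to its members. The product cone has a barrier with parameter $\nu+L$.

**Corollary 1.** *Fit $\hat m\in\mathcal M$ on independent data, and run BRIO with center $\hat m$ on the enlarged class. Suppose $a_0=0$ is admissible for $\mathcal F$. Conditionally on $\hat m$, coverage is at least $1-\alpha$. For all $m_0\in\mathcal M$ and $f\in\mathcal F$,*
$$
\mathbb E\big[(k-1-k_{m_0,f})_+\hat f(X_N)\mid\hat m\big]
\le\big(\sqrt k+\sqrt{2(\nu+L)}\big)^2\Big(\sqrt{\mathbb Ef(X)}+\|\hat m-m_0\|_{L_2(P_X)}\Big)^2,
$$
*where $k_{m_0,f}=\#\{j\le N:(Y_j-m_0(X_j))^2>f(X_j)\}$.*

The corresponding two-step bound of Fan et al. uses the supremum norm of $\hat m-m_0$ and bounded responses.

### 3.4 Coverage of the original UTOPIA band

The barrier also controls bands fitted without it. For $\varepsilon\in(0,1]$, define
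$$
e(f)=\mathbb P\{R>(1+\varepsilon)f(X)\},\qquad \hat e(f)=\frac1n\sum_{j=1}^n\mathbf 1\{R_j>f(X_j)\}.
$$

**Theorem 2.** *For i.i.d. data, $n\ge2$ and $t\ge1$, put $\Delta=C(\nu\varepsilon^{-2}\log^2n+t)/n$. With probability at least $1-e^{-t}$,*
$$
e(f)\le\hat e(f)+\sqrt{\Delta\,\hat e(f)}+\Delta\qquad\text{for all }f\in\mathcal F.
$$

With a given center, the UTOPIA covering band therefore has miscoverage at most $\Delta$ after inflation by $1+\varepsilon$. Its rescaled version, similarly inflated, has miscoverage at most $\alpha+\sqrt{\alpha\Delta}+\Delta$, even when both steps use the same data.

### 3.5 Optimality

A procedure is *valid* if it has coverage at least $1-\alpha$ under every i.i.d. law. It may be randomized, and its nonnegative output need not belong to $\mathcal F$. Let $\mathcal R_n(\mathcal F)$ be the infimum of the numbers $\rho$ for which some valid procedure satisfies $\mathbb E\hat f(X_N)\le\rho W(P)$ whenever $W(P)<\infty$.

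**Theorem 3.** *Let $\mathcal F=\{x\mapsto x^\top Ax:A\succeq0\}$ on $\mathbb R^p\setminus\{0\}$. If $p\le2n$ and $4\le k\le p^2/1728$, then*
$$
1-2\alpha+c\left(\sqrt{\frac pk}+\frac pk\right)\le\mathcal R_n(\mathcal F)\le1-\frac\alpha2+C\left(\sqrt{\frac pk}+\frac pk\right).\tag{4}
$$
*In particular, there is an absolute $c_0>0$ such that, for $\max(\alpha,p^{-1/2})\le\varepsilon\le c_0$, the least $n$ with $\mathcal R_n(\mathcal F)\le1+\varepsilon$ is of order $p/(\alpha\varepsilon^2)$.*

The terms of order $\alpha$ appear because a valid procedure may occasionally return a band of zero width. Min et al. (2026) discuss this device.

## 4 Applications

### 4.1 Aggregation with covariate-dependent weights

Take candidates as in Example 1. Let $\mathcal H$ be a reproducing kernel Hilbert space whose kernel satisfies $\kappa(x,x)<1$, and consider
$$
\mathcal F=\Big\{\sum_{l=1}^K\{t_l+h_l(x)\}f_l(x):\ \|h_l\|_{\mathcal H}\le t_l\Big\}.
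$$
The weights are nonnegative and vary with $x$. The class can have infinite VC dimension.

**Corollary 2.** *For this class, Theorem 1 holds with $a_0=0$ and $\nu=2K$, for every such kernel and set of candidates. For some choice of kernel and candidates, (4) holds with $K$ in place of $p$ whenever $K\le2n$ and $k\ge4$.*

### 4.2 Kernel sums of squares

Let $\Phi$ be a nowhere vanishing kernel feature map, and let $f_A(x)=\langle\Phi(x),A\Phi(x)\rangle$ for trace-class $A\succeq0$. Fix $\gamma>0$. Suppose the Gram matrix $G$ of the $N$ covariates satisfies, almost surely,
$$
\operatorname{tr}\{G(G+N\gamma I)^{-1}\}\le D_\gamma.
$$

**Corollary 3.** *Run BRIO on the span of the $\Phi(X_j)$, with $B=-\log\det$, $a_0=\gamma I$ and $\tau=\sqrt{D_\gamma/(2k)}$. Coverage is at least $1-\alpha$, and for every trace-class $A\succeq0$,*
$$
\mathbb E\big[(k-1-k_{f_A})_+\hat f(X_N)\big]\le\big(\sqrt k+\sqrt{2D_\gamma}\big)^2\{\mathbb Ef_A(X)+\gamma\operatorname{tr}A\}.
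$$

For a fixed Gaussian kernel on $[0,1]^d$, truncating its Taylor series gives $D_\gamma=O(\log^d(1/\gamma))$ for every design. To compete with operators of trace at most $r$, at additive cost $\delta$, take $\gamma=\delta/r$. Then $r$ enters only through $\log(r/\delta)$, whereas it enters the kernel bound of Fan et al. linearly. For small $r$ and slowly decaying spectra, their bound can be the better one.

## 5 Conclusion and future research

The barrier parameter of a cone bounds the sample size needed to learn a nearly shortest covering band. For quadratic forms, it replaces $p^2$ by $p/\varepsilon^2$, which is optimal in the range of Theorem 3.

Several questions remain. Our lower bounds concern two families of cones, and we do not claim that $\nu$ is sharp for every cone. We do not know whether a polynomial-time method can remove the factor $\alpha/(\alpha-\beta')$ in Remark 3. It would also be useful to fit the center on the same data, to remove the logarithms from Theorem 2, and to evaluate the method numerically.

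## A Appendix: Proofs

### A.1 Proof of Theorem 1

Fix arbitrary points $(x_j,r_j)_{j\le N}$ and any $\tau>0$. Let $F_i$ be the output when point $i$ is the test point and the others are the training data. Write $z^i$ and $\lambda_i$ for its shape and scale, when these are defined. The vector $\bar a$ is the same for all $i$. We prove deterministic bounds and then average.

If fewer than $k$ of the $r_j$ are positive, all $F_i$ vanish and fewer than $k$ points are missed. Assume otherwise, and define the full-data shape
$$
z=\operatorname*{argmin}_{v\in\operatorname{int}\mathcal K,\ \langle\bar a,v\rangle=1}\{B(v)+\tau T_k(s_1(v),\dots,s_N(v))\}.
$$

**At most $k$ points are missed.** This is immediate if exactly $k$ of the $r_j$ are positive. Otherwise every $z^i$ is defined. For every $v$,
$$
T_k(s(v))\ge s_i(v)+T_{k-1}(s_{-i}(v)),
$$
with equality when $s_i(v)$ is at least the $k$th largest entry of $s_{-i}(v)$.

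Suppose $r_i>F_i$. Then $r_i>0$, and equality holds at $v=z^i$. So the full-data objective dominates the objective of $z^i$ plus the constant $\tau\log r_i$, and the two agree at $z^i$. By uniqueness, $z^i=z$.

It follows that $r_i/f_z(x_i)$ strictly exceeds the $k$th largest of the other ratios $r_j/f_z(x_j)$. At most $k$ indices have this property, so
$$
\#\{i:r_i>F_i\}\le k.\tag{5}
$$

**Optimality conditions.** The function $T_k(s(v))$ is the maximum of the smooth convex functions $\sum_{j\in S}s_j(v)$ over $k$-subsets $S$ of $\{j:r_j>0\}$. Its subdifferential is the convex hull of the active gradients. Hence there are weights $w_j\in[0,1]$ with sum $k$, and a finite threshold $t$, such that
$$
\nabla B(z)+(\nu+\tau k)\bar a=\tau\sum_j w_j\frac{a(x_j)}{f_z(x_j)},\tag{6}
$$
$$
w_j>0\Rightarrow s_j(z)\ge t,\qquad w_j<1\Rightarrow s_j(z)\le t.\tag{7}
$$
The multiplier $\nu+\tau k$ is found by taking the inner product with $z$ and using (B1).

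Fix $i$ for which $z'=z^i$ is defined. The same argument gives (6) at $z'$, with weights $w'_j\in[0,1]$ that sum to $k$ and satisfy $w_i'=1$. Condition (7) holds at $z'$ for $j\ne i$, with threshold $t'$ equal to the $(k-1)$th largest training score. In particular, $t'\ge\log\lambda_i$.

**The shape is stable.** Put
$$
u_j=\frac{f_{z'}(x_j)}{f_z(x_j)},\qquad M=\max_j\max(u_j,1/u_j),\qquad D=\langle\nabla B(z')-\nabla B(z),z'-z\rangle.
$$
By (B2), one of $\|z'-z\|_z$ and $\|z'-z\|_{z'}$ is at least $M-1$. By (B3),
$$
D\ge(M-1)^2/M.\tag{8}
$$

Define $h(u)=u-1$ for $u\le1$ and $h(u)=1-1/u$ for $u\ge1$. This function is increasing, and $1-1/u\le h(u)\le u-1$. Since $\langle\bar a,z'-z\rangle=0$, equation (6) gives
$$
D=\tau\sum_j\{w_j'(1-1/u_j)-w_j(u_j-1)\}\le\tau\sum_j(w_j'-w_j)h(u_j).
$$

If $j\ne i$ and $w_j'\ne w_j$, then $r_j>0$ and $\log u_j=s_j(z)-s_j(z')$. By (7),
$$
w_j'>w_j\Rightarrow u_j\le e^{t-t'},\qquad w_j'<w_j\Rightarrow u_j\ge e^{t-t'}.
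$$
Let $b$ be the point of $[1/M,M]$ nearest to $e^{t-t'}$. Both implications remain true with $b$ in place of $e^{t-t'}$. Thus $(w_j'-w_j)\{h(u_j)-h(b)\}\le0$ for all $j\ne i$. Because $\sum_j(w_j'-w_j)=0$,
$$
D\le\tau(1-w_i)\{h(u_i)-h(b)\}\le2\tau(1-1/M).
$$
Together with (8), this yields
$$
M\le1+2\tau.\tag{9}
$$

**The scale is bounded by every comparison band.** Take the inner product of (6) at $z'$ with $\theta\in\mathcal K$, and write $f=f_\theta$. By (B1),
$$
(\nu+\tau k)\langle\bar a,\theta\rangle\ge\tau\sum_jw_j'\frac{f(x_j)}{f_{z'}(x_j)}.
$$
If $j\ne i$, $w_j'>0$ and $f(x_j)\ge r_j$, the ratio in this sum is at least $e^{t'}\ge\lambda_i$. Such indices carry weight at least $k-1-k_f$. Therefore
$$
(k-1-k_f)_+\lambda_i\le(k+\nu/\tau)\langle\bar a,\theta\rangle.
$$

By (9), $F_i\le(1+2\tau)\lambda_if_z(x_i)$. When $z^i$ is undefined, $F_i=0$. Summing over $i$ gives
$$
(k-1-k_f)_+\frac1N\sum_iF_i\le(1+2\tau)(k+\nu/\tau)\,Q\,\langle\bar a,\theta\rangle,
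\qquad Q=\frac1N\sum_if_z(x_i)\le1.\tag{10}
$$

For $\tau=\sqrt{\nu/(2k)}$, we have $(1+2\tau)(k+\nu/\tau)=(\sqrt k+\sqrt{2\nu})^2$. The procedure is symmetric in its training points, and $k_f$ is symmetric in all $N$ points. Taking expectations in (5) and (10) and using exchangeability proves the theorem. ∎

### A.2 Proof of Corollary 1

Condition on $\hat m$, and restrict the semidefinite block as in Example 2. For $\zeta>0$, the function
$$
g=(1+\zeta)f+(1+1/\zeta)(\hat m-m_0)^2
$$
belongs to the enlarged class. If $(Y-m_0(X))^2\le f(X)$, then $(Y-\hat m(X))^2\le g(X)$. Hence $k_g\le k_{m_0,f}$. Apply Theorem 1 to $g$ and take the infimum over $\zeta$. ∎

### A.3 Proof of Theorem 2

Associate with $f\in\mathcal F$ a partial labeling of the pairs $(x,r)$. The label is $0$ if $r\le f(x)$, is $1$ if $r>(1+\varepsilon)f(x)$, and is undefined otherwise. A set is *shattered* if every binary labeling of it occurs. The next lemma adapts the usual martingale argument for strongly convex regularizers.

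**Lemma 1.** *Every shattered set has at most $125\nu/\varepsilon^2$ elements.*

*Proof.* Let $(x_i,r_i)_{i\le J}$ be shattered, so that all $r_i>0$. Take any $y$ in the box $\prod_i[r_i/(1+\varepsilon),r_i]$. The $2^J$ shattering functions supply an evaluation vector in each closed orthant centered at $y$. No hyperplane can strictly separate $y$ from these vectors, so $y$ is in their convex hull. Since $\mathcal F$ is convex, it realizes the whole box.

Put $\eta=\varepsilon/(2+\varepsilon)$ and let $(b_i)$ be the center of the box. For each $\sigma\in\{\pm1\}^J$, choose $\theta_\sigma\in\mathcal K$ with $f_{\theta_\sigma}(x_i)=b_i(1+\eta\sigma_i)$. Choose $v\in\operatorname{int}\mathcal K$ small enough that $f_v(x_i)\le b_i$ for all $i$. For uniform $\sigma$, define the martingale
$$
V_i=v+\mathbb E\theta_\sigma+\mathbb E[\theta_\sigma\mid\sigma_1,\dots,\sigma_i]\in\operatorname{int}\mathcal K.
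$$
Since $V_J-V_0/2\in\mathcal K$, (B1) gives $B(V_J)\le B(V_0/2)=B(V_0)+\nu\log2$.

On the other hand, $f_{V_{i-1}}(x_i)\le3b_i$ and $|\langle a(x_i),V_i-V_{i-1}\rangle|=\eta b_i$. By (B2), $\|V_i-V_{i-1}\|_{V_{i-1}}\ge\eta/3\ge\varepsilon/9$. The linear term in (B3) has mean zero, so
$$
\mathbb EB(V_i)-\mathbb EB(V_{i-1})\ge\varepsilon/9-\log(1+\varepsilon/9)\ge\varepsilon^2/180.
$$
Summing gives $J\le180(\log2)\nu/\varepsilon^2$. ∎

We use two published results.

- **Alon et al. (2021).** Suppose a family of partial labelings on $l\ge2$ points shatters no set of size greater than $d\ge1$. Then there are at most $\exp(Cd\log^2l)$ total labelings such that each member of the family agrees with one of them wherever it is defined.
- **Greenberg and Mohri (2014).** A binomial variable with mean greater than one is at least its mean with probability at least $1/4$.

We now follow the classical relative-deviation argument. Suppose some $f$ has $e(f)-\hat e(f)>\sqrt{\Delta e(f)}$. Then $e(f)>\Delta>1/n$. Draw an independent sample of size $n$, and let $e'$ be its fraction of points with $R>(1+\varepsilon)f(X)$. With probability at least $1/4$, we have $e'\ge e(f)$.

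The function $(u-v)/\sqrt{u+v}$ increases in $u$ and decreases in $v$. On this event, therefore,
$$
\frac{e'-\hat e(f)}{\sqrt{e'+\hat e(f)}}>\sqrt{\Delta/2}.\tag{11}
$$

By Lemma 1 and the result of Alon et al., the pooled sample admits a family of at most $\exp(C\nu\varepsilon^{-2}\log^2n)$ total labelings, depending only on its unordered points. One of these, $g$, satisfies
$$
\mathbf 1\{r>(1+\varepsilon)f(x)\}\le g(x,r)\le\mathbf 1\{r>f(x)\}.
$$
So (11) also holds for the two sample averages of $g$.

Randomly swap corresponding points of the two samples. For a fixed $g$, Hoeffding's inequality bounds the probability of (11) by $e^{-n\Delta/4}$. The original event therefore has probability at most
$$
4\exp(C\nu\varepsilon^{-2}\log^2n-n\Delta/4),
$$
which is at most $e^{-t}$ when the constant in $\Delta$ is large enough. Finally, $e\le\hat e+\sqrt{\Delta e}$ implies $e\le\hat e+\sqrt{\Delta\hat e}+\Delta$. ∎

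### A.4 Proof of Theorem 3

**Upper bound.** Return zero with probability $\alpha/2$, and otherwise run BRIO at level $\alpha/2$. This procedure is valid. Inequality (3), with $\lfloor k/2\rfloor\ge2$ in place of $k$, gives the upper bound in (4).

The lower bound rests on the following lemma.

**Lemma 2.** *Let $12k<J\le2n$, $b\ge0$ and $g>0$. Suppose there are points $x_1,\dots,x_J$ such that, for every $\sigma\in\{0,1\}^J$, some $f_\sigma\in\mathcal F$ satisfies $f_\sigma(x_i)=b+g\sigma_i$ for all $i$. Then*
$$
\mathcal R_n(\mathcal F)\ge\frac{(1-\alpha)b+g/4}{b+12gk/J}.
$$

*Proof.* Put $q=J/(2n)$ and $\pi=4\alpha/q$. Since $\alpha n\le3k/2$, we have $\pi\le12k/J<1$. Draw the $\sigma_i$ independently from $\mathrm{Bernoulli}(\pi)$. Given $\sigma$, generate an observation by drawing $I$ uniformly from $\{1,\dots,J\}$ and, independently, $\xi\sim\mathrm{Bernoulli}(q)$. Set
$$
X=x_I,\qquad R=b+g\sigma_I\xi.
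$$
The function $f_\sigma$ covers $R$ almost surely, so $\mathbb E_\sigma W(P_\sigma)\le b+g\pi$.

Let $\mathcal E$ be the event that no training observation has both $I_j=I_N$ and $\xi_j=1$. Then $\mathbb P(\mathcal E)=(1-1/(2n))^n\ge1/2$. Given $\mathcal E$ and $I_N$, the training data are independent of $(\sigma_{I_N},\xi_N)$. Validity therefore implies
$$
\alpha\ge\pi q\,\mathbb P\{\mathcal E,\ \hat f(X_N)<b+g\}.
$$
Since $\pi q=4\alpha$, it follows that $\mathbb P\{\hat f(X_N)\ge b+g\}\ge1/4$.

Also, $R\ge b$ forces $\mathbb P\{\hat f(X_N)\ge b\}\ge1-\alpha$. Hence $\mathbb E\hat f(X_N)\ge(1-\alpha)b+g/4$. Comparing this with $\mathbb E_\sigma W(P_\sigma)$ proves the lemma. ∎

**Case 1: $p\ge96k$.** Use the $p$ coordinate vectors and diagonal matrices, with $b=0$ and $g=1$. Lemma 2 gives $\mathcal R_n\ge p/(48k)\ge1+p/(96k)$, which suffices.

**Case 2: $p<96k$ and $\alpha>1/96$.** A law with constant $X$ and $R=1$ shows that $\mathcal R_n\ge1-\alpha$. Since $p/k$ is bounded, this gives (4) for small enough $c$.

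**Case 3: $p<96k$ and $\alpha\le1/96$.** Put $J=96k\le2n$ and $d=\lceil768k/p\rceil$. Then $d\le864k/p\le p/2$.

Let $S$ be a uniform $d\times d$ sign matrix. Comparison with a standard Gaussian matrix, whose expected operator norm is at most $2\sqrt d$, gives $\mathbb E\|S\|\le\sqrt{2\pi d}<3\sqrt d$. So more than half of all sign matrices have norm at most $6\sqrt d$. By the Sauer–Shelah lemma, these matrices realize every sign pattern on some set of at least $d^2/2$ entries.

Put $\eta=1/(6\sqrt d)$. For each such matrix,
$$
A=\begin{pmatrix}I&\eta S\\ \eta S^\top&I\end{pmatrix}\succeq0,
\qquad x^\top Ax=1+\eta S_{ij}\quad\text{at }x=\frac{e_i+e_{d+j}}{\sqrt2}.
$$
Use $\lfloor p/(2d)\rfloor$ diagonal blocks of this form. This gives at least $pd/8\ge J$ points on which $\mathcal F$ realizes every pattern of values $1\pm\eta$. Lemma 2, with $b=1-\eta$ and $g=2\eta$, yields
$$
\mathcal R_n\ge\frac{(1-\alpha)(1-\eta)+\eta/2}{1-3\eta/4}\ge1-\alpha+\frac\eta4.
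$$
Since $\eta\ge c\sqrt{p/k}$ and $p/k<96$, this proves (4).

**Sample size.** Sufficiency follows from (3). For necessity, take $n$ with $k=\lfloor c_1p/\varepsilon^2\rfloor$. Choose first $c_1$ and then $c_0$ small enough. The conditions of (4) then hold, and its lower bound exceeds $1+\varepsilon$. Smaller samples cannot do better, because a procedure may discard observations. ∎

### A.5 Proof of Corollary 2

Project each $h_l$ onto the span of the $\kappa(X_j,\cdot)$. This preserves its values at the covariates and does not increase its norm. Delete candidates that vanish at all the covariates.

The remaining parameters lie in a product of at most $K$ second-order cones. The barrier $-\sum_l\log(t_l^2-\|h_l\|_{\mathcal H}^2)$ has parameter at most $2K$. The $l$th block of $a(x)$ is $f_l(x)(1,\kappa(x,\cdot))$. Since $\kappa(x,x)<1$, its sample average lies in the interior of the dual cone. Theorem 1 thus applies with $a_0=0$.

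For the lower bound, let the candidates be the indicators of $K$ infinite sets that partition a countable space, and let $\kappa(x,x')=\frac14\mathbf 1\{x=x'\}$. Cases 1 and 2 above apply with $p=K$, using constant weights.

In Case 3, choose $d=\lceil96k/K\rceil$ points in each set. A function equal to $\pm1/(2\sqrt d)$ on $d$ points and zero elsewhere has norm one. Taking every $t_l=1$ therefore realizes all patterns $1\pm\eta$, with $\eta=1/(2\sqrt d)$, on at least $96k$ points. The rest of the proof of (4) is unchanged. ∎

### A.6 Proof of Corollary 3

Compressing $A$ to the span of the features preserves the values $f_A(X_j)$ and does not increase its trace. Let $\nu$ be the dimension of this span, and put $\Sigma=N^{-1}\sum_j\Phi(X_j)\Phi(X_j)^\top$. Then $\bar a=\Sigma+\gamma I$, and
$$
d_\gamma:=\operatorname{tr}\{\Sigma(\Sigma+\gamma I)^{-1}\}=\nu-\gamma\operatorname{tr}(\Sigma+\gamma I)^{-1}\le D_\gamma.
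$$

Inequalities (5) and (10) hold for every $\tau>0$, so it remains only to sharpen the bound on $Q$. Write $Z$ for the full-data shape. Since $\nabla B(Z)=-Z^{-1}$, equation (6) gives $Z^{-1}\preceq(\nu+\tau k)(\Sigma+\gamma I)$. Inverting and taking traces,
$$
Q=1-\gamma\operatorname{tr}Z\le1-\frac{\nu-d_\gamma}{\nu+\tau k}=\frac{d_\gamma+\tau k}{\nu+\tau k}.
$$
The coefficient of $\langle\bar a,A\rangle$ in (10) is therefore at most
$$
(1+2\tau)(k+D_\gamma/\tau)=\big(\sqrt k+\sqrt{2D_\gamma}\big)^2.
$$
Taking expectations completes the proof. ∎
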